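# A short proof of error bounds for differential systems involving coupled variational-hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tam and Chen obtained error bounds, in terms of regularized gap functions, for an evolution equation coupled with two variational-hemivariational inequalities under strong monotonicity, Lipschitz and smallness conditions. We give a simpler proof of their theorem. Testing each gap function at a suitable point between the trial point and the solution gives two linear inequalities for the errors, and Gronwall's inequality finishes the estimate. Measurability and boundedness of the gap functions follow from a single semicontinuity property. The argument also gives smaller bounds, allows unbounded constraint sets, and works for all regularization parameters under the smallness condition of the known existence theorem.

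**KEYWORDS** Differential variational-hemivariational inequality; history-dependent operator; regularized gap function; error bound

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 49J40; 65M15

## 1. Introduction

Let $0<T<\infty$. For $i=1,2$, let $\mathbf U,\mathbf X_i,\mathbf W_i$ be real Banach spaces, let $\mathbf V_i$ be a normed space, and let $P_i\subset\mathbf X_i$. All norms are written $\|\cdot\|$ and all duality pairings $\langle\cdot,\cdot\rangle$. The data of the problem are the mappings

$$\begin{array}{ll}
A:\mathcal D(A)\subset\mathbf U\to\mathbf U, & H:[0,T]\times\mathbf U\times\mathbf X_1\to\mathbf U,\\
F:[0,T]\times\mathbf X_2\times\mathbf X_1\to\mathbf X_1^*, & G:[0,T]\times\mathbf X_1\times\mathbf X_2\to\mathbf X_2^*,\\
Q:[0,T]\times\mathbf V_1\times\mathbf U\to\mathbf X_1^*, & f\in C([0,T];\mathbf X_2^*),\\
\Upsilon:\mathbf V_2\times\mathbf X_1\times\mathbf X_1\to\mathbb R, & \varphi:\mathbf X_2\to\mathbb R,\\
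J_1:\mathbf W_2\times\mathbf W_1\to\mathbb R, & J_2:\mathbf W_1\times\mathbf W_2\to\mathbb R,\\
\mathbf M:\mathbf X_1\to\mathbf W_1,\quad \mathbf N:\mathbf X_2\to\mathbf W_2, & \mathcal S_i:C([0,T];\mathbf X_1)\to C([0,T];\mathbf V_i),
\end{array}$$

and an initial value $u_0\in\mathbf U$. Hao-Wang-Han [1] studied the following system in connection with the contact of two elastic bodies.

**Problem 1.1:** Find $u\in C([0,T];\mathbf U)$, $x\in C([0,T];P_1)$ and $z\in C([0,T];P_2)$ such that, for all $t\in[0,T]$,

$$u'(t)=Au(t)+H(t,u(t),x(t)),\qquad u(0)=u_0,\tag{1}$$

$$\begin{aligned}
&\langle F(t,z(t),x(t))+Q(t,(\mathcal S_1x)(t),u(t)),\,y-x(t)\rangle\\
&\quad+\Upsilon((\mathcal S_2x)(t),x(t),y)-\Upsilon((\mathcal S_2x)(t),x(t),x(t))\\
&\quad+J_1^\circ(\mathbf Nz(t),\mathbf Mx(t);\mathbf My-\mathbf Mx(t))\ge0\qquad\forall y\in P_1,
\end{aligned}\tag{2}$$

$$\begin{aligned}
&\langle G(t,x(t),z(t))-f(t),\,v-z(t)\rangle+\varphi(v)-\varphi(z(t))\\
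&\quad+J_2^\circ(\mathbf Mx(t),\mathbf Nz(t);\mathbf Nv-\mathbf Nz(t))\ge0\qquad\forall v\in P_2.
\end{aligned}\tag{3}$$

Here $J_i^\circ$ is Clarke's directional derivative in the second variable, and (1) is understood in the mild sense.

Regularized gap functions go back to Fukushima [3], and Yamashita-Fukushima [4] used them to obtain global error bounds. For a single strongly monotone variational inequality, such bounds are known for every regularization parameter, see Wu-Florian-Marcotte [5] and Huang-Ng [6]. Mastroeni [7] treated equilibrium problems, and Hung-Migórski-Tam-Zeng [8] treated variational-hemivariational inequalities. Differential systems with one inequality were considered by Cen-Min-Nguyen-Yao [9] and Tam-Wu [10].

The error bound for Problem 1.1 is due to Tam-Chen [2, Theorem 3.5], and theirs is the only proof known to us. They test the gap functions at the solution, which produces two quadratic inequalities. These are made linear by four applications of Young's inequality followed by square roots, at the price of a stronger smallness condition. Measurability and boundedness of the gap functions are treated by separate arguments under eight additional assumptions.

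The present proof is simpler in two respects.

- First, we choose a test point that takes the coupling into account (Lemma 3.1). The inequalities for the errors are then linear from the start, so no Young inequality or auxiliary parameter is needed.
- Secondly, we use the upper semicontinuity of the left-hand sides of (2) and (3) to get both measurability and boundedness (Proposition 3.2). This removes the growth estimates and all eight additional assumptions.

The monotonicity computation and the two uses of Gronwall's inequality are the same as in [2]. Testing along a segment is a classical device, cf. [5, 6]. Lemma 3.1 adapts it so as to include the usual sensitivity estimate for variational inequalities, for which see e.g. [11, Lemma 2.5]. In Proposition 3.2 we borrow the local boundedness argument of Borwein-Fitzpatrick [12] and the monotonicity argument of Minty [13] and Kato [14]. None of the results of [1–14] is assumed in our proofs.

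Section 2 lists the hypotheses and three textbook facts. Section 3 proves the error bound (Theorem 3.3) and recovers the theorem of Tam-Chen with its original constants (Theorem 3.4). Section 4 comments on the contact problem.

## 2. Preliminaries and hypotheses

An operator from a Banach space to its dual is *demicontinuous* if it maps norm convergent sequences to weakly convergent ones. For a locally Lipschitz function $j$ on a Banach space $\mathbf W$, we write

$$j^\circ(w;d)=\limsup_{w'\to w,\ \tau\downarrow0}\frac{j(w'+\tau d)-j(w')}{\tau},\qquad \partial j(w)=\{\zeta\in\mathbf W^*:\langle\zeta,\cdot\rangle\le j^\circ(w;\cdot)\}.$$

**Proposition 2.1:**

(i) (see [15, Propositions 2.1.1 and 2.1.2]) *The function $j^\circ$ is finite, sublinear in $d$ and upper semicontinuous in $(w,d)$. Moreover, $j^\circ(w;d)=\max_{\zeta\in\partial j(w)}\langle\zeta,d\rangle$.*

(ii) (see [16, Proposition 3.3]) *A real-valued, convex, lower semicontinuous function on a Banach space is continuous.*

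(iii) (Gronwall's inequality) *Let $\psi$ be continuous, $E$ bounded and measurable, and $\lambda\ge0$. If $\psi(t)\le E(t)+\lambda\int_0^t\psi(s)\,ds$ on $[0,T]$, then*

$$\psi(t)\le E(t)+\lambda\int_0^tE(s)\exp\{\lambda(t-s)\}\,ds\quad\text{on }[0,T].$$

In the following hypotheses all constants are nonnegative, and each condition holds for all values of the variables involved.

$\underline{\mathfrak h(A)}$: $A$ generates a $C_0$-semigroup $\mathcal T$, and $\|\mathcal T(t)\|\le m_H$ on $[0,T]$.

$\underline{\mathfrak h(P)}$: $P_1$ and $P_2$ are nonempty, closed and convex.

$\underline{\mathfrak h(H)}$: $H$ is strongly measurable in $t$, $H(\cdot,0,0)$ is integrable, and
$$\|H(t,u_1,x_1)-H(t,u_2,x_2)\|\le a_H(\|u_1-u_2\|+\|x_1-x_2\|).$$

$\underline{\mathfrak h(F)}$: $F(t,z,x)$ is continuous in $t$ and demicontinuous in $x$, and
$$\begin{gathered}\langle F(t,z,x_1)-F(t,z,x_2),x_1-x_2\rangle\ge a_F\|x_1-x_2\|^2,\\ \|F(t,z_1,x)-F(t,z_2,x)\|\le L_F\|z_1-z_2\|.\end{gathered}$$

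$\underline{\mathfrak h(G)}$: $G(t,x,z)$ satisfies the same conditions with the roles of $x$ and $z$ exchanged, and with constants $a_G,L_G$.

$\underline{\mathfrak h(Q)}$: $Q$ is continuous in $t$, and
$$\|Q(t,v_1,u_1)-Q(t,v_2,u_2)\|\le L_Q(\|v_1-v_2\|+\|u_1-u_2\|).$$

$\underline{\mathfrak h(J)}$: For $i=1,2$, $J_i(p,\cdot)$ is locally Lipschitz, and its generalized gradient satisfies, for $\zeta_k\in\partial J_i(p_k,w_k)$,
$$\langle\zeta_1-\zeta_2,w_1-w_2\rangle\ge-m_{J_i}\|w_1-w_2\|(\|w_1-w_2\|+\|p_1-p_2\|).$$

$\underline{\mathfrak h(\Upsilon)}$: $\Upsilon(s,x,\cdot)$ is convex and lower semicontinuous, and
$$\begin{aligned}&\Upsilon(s_1,x_1,y_2)-\Upsilon(s_1,x_1,y_1)+\Upsilon(s_2,x_2,y_1)-\Upsilon(s_2,x_2,y_2)\\&\qquad\le(a_\Upsilon\|x_1-x_2\|+b_\Upsilon\|s_1-s_2\|)\|y_1-y_2\|.\end{aligned}$$

$\underline{\mathfrak h(\mathcal S)}$: For $i=1,2$,
$$\|(\mathcal S_ix_1)(t)-(\mathcal S_ix_2)(t)\|\le a_{\mathcal S_i}\int_0^t\|x_1(s)-x_2(s)\|\,ds.$$

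$\underline{\mathfrak h(\mathbf M,\mathbf N)}$: $\mathbf M$ and $\mathbf N$ are bounded linear operators.

$\underline{\mathfrak h(\varphi)}$: $\varphi$ is convex and continuous.

We abbreviate

$$\begin{array}{ll}
\mu_1=a_F-m_{J_1}\|\mathbf M\|^2-a_\Upsilon, & \mu_2=a_G-m_{J_2}\|\mathbf N\|^2,\\
\ell_1=L_F+m_{J_1}\|\mathbf M\|\|\mathbf N\|, & \ell_2=L_G+m_{J_2}\|\mathbf M\|\|\mathbf N\|,\\
c_H=a_Hm_H\exp\{a_Hm_HT\}, & \ell_0=L_Qa_{\mathcal S_1}+L_Qc_H+b_\Upsilon a_{\mathcal S_2}.
\end{array}$$

The last hypothesis is the smallness condition of the existence theorem of [1], as quoted in [2, Theorem 2.7].

$\underline{\mathfrak h(0)}$: $\mu_1>0$, $\mu_2>0$ and $\ell_1\ell_2<\mu_1\mu_2$.

**Remark 2.1:** (i) All these hypotheses are in force in [2, Theorem 3.5]. The conditions on $F$ and $G$ are not named in that statement, but they define its constants and are used in its proof. In [2], the inequality in $\mathfrak h(\mathcal S)$ and the constraints $x(t)\in P_1$, $z(t)\in P_2$ are required for a.e. $t$. By continuity, they then hold for every $t$.

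(ii) We omit the eight conditions labelled $\mathfrak h(P)(b)$, $\mathfrak h(F)(d)$, $\mathfrak h(G)(d)$, $\mathfrak h(Q)(b)$, $\mathfrak h(J_1)(d)$, $\mathfrak h(J_2)(d)$ and $\mathfrak h(\Upsilon)(c,d)$ in [2]. The first of these is the boundedness of $P_i$. We also omit the growth conditions on $\partial J_i$ and the compactness of $\mathbf M$ and $\mathbf N$.

(iii) By the maximum formula in Proposition 2.1(i), $\mathfrak h(J)$ gives
$$\begin{aligned}&J_i^\circ(p_1,w_1;w_2-w_1)+J_i^\circ(p_2,w_2;w_1-w_2)\\&\qquad\le m_{J_i}\|w_1-w_2\|(\|w_1-w_2\|+\|p_1-p_2\|).\end{aligned}\tag{4}$$

**Definition 2.2:** A triple $(u,x,z)\in C([0,T];\mathbf U)\times C([0,T];P_1)\times C([0,T];P_2)$ is *admissible* if $u$ is the mild solution of (1) corresponding to $x$, that is,
$$u(t)=\mathcal T(t)u_0+\int_0^t\mathcal T(t-s)H(s,u(s),x(s))\,ds,\qquad t\in[0,T].\tag{5}$$
A *solution* of Problem 1.1 is an admissible triple that satisfies (2) and (3) for all $t$.

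## 3. Main results

Fix an admissible triple $(u,x,z)$. Let $B_1(t,y)$ and $B_2(t,v)$ denote the left-hand sides of (2) and (3), for all $y\in\mathbf X_1$ and $v\in\mathbf X_2$. Both functions are convex in the second variable, and
$$B_1(t,x(t))=B_2(t,z(t))=0.$$
For $\omega_1,\omega_2>0$, the regularized gap functions are
$$\begin{aligned}\Delta(t)&=\sup_{y\in P_1}\Big(-B_1(t,y)-\frac{\|y-x(t)\|^2}{2\omega_1}\Big),\\ \Theta(t)&=\sup_{v\in P_2}\Big(-B_2(t,v)-\frac{\|v-z(t)\|^2}{2\omega_2}\Big).\end{aligned}\tag{6}$$
They are denoted by $\Delta_{\omega_1}(t,u(t),x,z)$ and $\Theta_{\omega_2}(t,z,x)$ in [2].

The error bound rests on the following lemma.

**Lemma 3.1:** *Let $P$ be a convex subset of a normed space, let $x,x^*\in P$, and put $e=\|x-x^*\|$. Let $B:P\to\mathbb R$ be convex and satisfy*
$$B(x)=0,\qquad B(x^*)\le(R-\mu e)\,e$$
*for some $\mu>0$ and $R\ge0$. For $\omega>0$, set*
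$$g=\sup_{y\in P}\Big(-B(y)-\frac{\|y-x\|^2}{2\omega}\Big),\qquad \kappa=\max_{0\le r\le1}\Big(\mu r-\frac{r^2}{2\omega}\Big)>0.$$
*Then $e\le\sqrt{g/\kappa}+R/\mu$.*

**Proof:** The choice $y=x$ gives $g\ge0$, so we may assume that $\delta:=e-R/\mu>0$. Then $\delta\le e$ and $B(x^*)\le-\mu\delta e$. For $r\in[0,1]$, the point
$$y=x+\frac{r\delta}{e}(x^*-x)$$
lies in $P$ and satisfies $\|y-x\|=r\delta$. By convexity, $B(y)\le(r\delta/e)B(x^*)\le-\mu r\delta^2$. Hence $g\ge\big(\mu r-\frac{r^2}{2\omega}\big)\delta^2$, and maximizing over $r$ gives $g\ge\kappa\delta^2$. ∎

The next proposition ensures that the gap functions can be integrated in time.

**Proposition 3.2:** *Under the hypotheses of Section 2:*

(i) *$B_i$ is upper semicontinuous on $[0,T]\times\mathbf X_i$ for $i=1,2$.*

(ii) *$\Delta$ and $\Theta$ are nonnegative, lower semicontinuous and bounded on $[0,T]$.*

**Proof:** We treat $B_1$ and $\Delta$. For $B_2$ and $\Theta$, replace $F,Q,\Upsilon,J_1$ by $G,-f,\varphi,J_2$, and exchange $x$ with $z$ and $\mathbf M$ with $\mathbf N$.

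(i) Let $(t_n,y_n)\to(t,y)$. Put $x_n=x(t_n)$, $z_n=z(t_n)$, $s_n=(\mathcal S_2x)(t_n)$ and $d_n=y_n-x_n$, and call their limits $\bar x,\bar z,\bar s$ and $d$.

The term containing $Q$ converges by $\mathfrak h(Q)$. By $\mathfrak h(\Upsilon)$,
$$\Upsilon(s_n,x_n,y_n)-\Upsilon(s_n,x_n,x_n)\le\Upsilon(\bar s,\bar x,y_n)-\Upsilon(\bar s,\bar x,x_n)+o(1),$$
and the right-hand side tends to $\Upsilon(\bar s,\bar x,y)-\Upsilon(\bar s,\bar x,\bar x)$ by Proposition 2.1(ii).

Next, apply (4) to $(\mathbf Nz_n,\mathbf Mx_n)$ and $(\mathbf N\bar z,\mathbf M(x_n+d_n/n))$, and multiply by $n$. Since sublinearity gives $-J_1^\circ(p,w;-h)\le J_1^\circ(p,w;h)$, we obtain
$$J_1^\circ(\mathbf Nz_n,\mathbf Mx_n;\mathbf Md_n)\le J_1^\circ(\mathbf N\bar z,\mathbf M(x_n+d_n/n);\mathbf Md_n)+o(1).$$
By Proposition 2.1(i), the upper limit is at most $J_1^\circ(\mathbf N\bar z,\mathbf M\bar x;\mathbf Md)$.

Finally, $F(t_n,z_n,x_n)$ differs from $\xi_n:=F(t_n,\bar z,x_n)$ by $o(1)$ in norm. For each $w\in\mathbf X_1$, monotonicity gives
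$$\langle\xi_n,w-x_n\rangle\le\langle F(t_n,\bar z,w),w-x_n\rangle\longrightarrow\langle F(t,\bar z,w),w-\bar x\rangle.\tag{7}$$
Thus the convex lower semicontinuous function $w\mapsto\sup_n\langle\xi_n,w-x_n\rangle$ is finite. By Proposition 2.1(ii), it is at most some $K$ on a closed ball of radius $2r>0$ about $\bar x$. Hence $r\|\xi_n\|\le K$ once $\|x_n-\bar x\|\le r$, so $(\xi_n)$ is bounded. Now take $w=\bar x+\tau d$ in (7), with $\tau>0$. As $w-x_n-\tau d_n\to0$, we get
$$\limsup_{n\to\infty}\langle\xi_n,d_n\rangle\le\langle F(t,\bar z,\bar x+\tau d),d\rangle.$$
By demicontinuity, the right-hand side tends to $\langle F(t,\bar z,\bar x),d\rangle$ as $\tau\downarrow0$. Adding the four terms proves (i).

(ii) Taking $y=x(t)$ in (6) gives $\Delta\ge0$. By (i), $\Delta$ is a supremum of lower semicontinuous functions, so it is lower semicontinuous.

Again by (i), the set $\{(t,d):B_1(t,x(t)+d)<1\}$ is open in $[0,T]\times\mathbf X_1$. It contains the compact set $[0,T]\times\{0\}$, and hence contains $[0,T]\times\{\|d\|\le\rho\}$ for some $\rho>0$. For $d\neq0$, convexity on the segment from $x(t)-\rho d/\|d\|$ to $x(t)+d$ gives
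$$0=(\rho+\|d\|)B_1(t,x(t))\le\rho B_1(t,x(t)+d)+\|d\|.$$
Therefore $\Delta(t)\le\sup_{r\ge0}\big(\frac r\rho-\frac{r^2}{2\omega_1}\big)=\frac{\omega_1}{2\rho^2}$ for all $t$. ∎

To state the error bound, put
$$\kappa_i=\max_{0\le r\le1}\Big(\mu_ir-\frac{r^2}{2\omega_i}\Big),\qquad \sigma=1-\frac{\ell_1\ell_2}{\mu_1\mu_2},\qquad \lambda=\frac{\ell_0}{\sigma\mu_1},$$
$$E(t)=\frac1\sigma\left(\sqrt{\frac{\Delta(t)}{\kappa_1}}+\frac{\ell_1}{\mu_1}\sqrt{\frac{\Theta(t)}{\kappa_2}}\right).$$
The numbers $\kappa_1,\kappa_2,\sigma$ are positive by $\mathfrak h(0)$.

**Theorem 3.3:** *Assume the hypotheses of Section 2, and let $(u^*,x^*,z^*)$ be a solution of Problem 1.1. Then, for all $\omega_1,\omega_2>0$, every admissible triple $(u,x,z)$ and all $t\in[0,T]$,*
$$\begin{aligned}
\|x(t)-x^*(t)\|&\le\Lambda_1(t):=E(t)+\lambda\int_0^tE(s)\exp\{\lambda(t-s)\}\,ds,\\
\|z(t)-z^*(t)\|&\le\Lambda_2(t):=\sqrt{\frac{\Theta(t)}{\kappa_2}}+\frac{\ell_2}{\mu_2}\Lambda_1(t),\\
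\|u(t)-u^*(t)\|&\le\Lambda_3(t):=c_H\int_0^t\Lambda_1(s)\,ds.
\end{aligned}$$
*The functions $\Lambda_1,\Lambda_2,\Lambda_3$ belong to $L^\infty_+(0,T)$.*

**Proof:** By Proposition 3.2(ii), $E$ and the $\Lambda_i$ are nonnegative, bounded and measurable. Put
$$e_1=\|x-x^*\|,\qquad e_2=\|z-z^*\|,\qquad e_3=\|u-u^*\|,\qquad I(t)=\int_0^te_1(s)\,ds,$$
where the norms are taken pointwise in $t$. Subtracting the equations (5) for $u$ and $u^*$ gives $e_3(t)\le a_Hm_H\big(I(t)+\int_0^te_3(s)\,ds\big)$. Since $I$ is nondecreasing, Gronwall's inequality yields
$$e_3\le c_HI.\tag{8}$$

Let $B_1^*,B_2^*$ be the functions $B_1,B_2$ formed with the solution. Fix $t$, and write $x$ for $x(t)$, $\mathcal S_ix$ for $(\mathcal S_ix)(t)$, and so on. The quantity $B_1(t,x^*)+B_1^*(t,x)$ is the sum of the four left-hand sides below. By $\mathfrak h(F)$, $\mathfrak h(Q)$, $\mathfrak h(\Upsilon)$, $\mathfrak h(\mathcal S)$ and (4),
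$$\begin{aligned}
\langle F(t,z,x)-F(t,z^*,x^*),x^*-x\rangle&\le(L_Fe_2-a_Fe_1)e_1,\\[2pt]
\langle Q(t,\mathcal S_1x,u)-Q(t,\mathcal S_1x^*,u^*),x^*-x\rangle&\le L_Q(a_{\mathcal S_1}I+e_3)e_1,\\[2pt]
\Upsilon(\mathcal S_2x,x,x^*)-\Upsilon(\mathcal S_2x,x,x)\qquad&\\
{}+\Upsilon(\mathcal S_2x^*,x^*,x)-\Upsilon(\mathcal S_2x^*,x^*,x^*)&\le(a_\Upsilon e_1+b_\Upsilon a_{\mathcal S_2}I)e_1,\\[2pt]
J_1^\circ(\mathbf Nz,\mathbf Mx;\mathbf Mx^*-\mathbf Mx)\qquad&\\
{}+J_1^\circ(\mathbf Nz^*,\mathbf Mx^*;\mathbf Mx-\mathbf Mx^*)&\le m_{J_1}\|\mathbf M\|(\|\mathbf M\|e_1+\|\mathbf N\|e_2)e_1.
\end{aligned}$$
In $B_2(t,z^*)+B_2^*(t,z)$ the terms with $f$ and $\varphi$ cancel, and those with $G$ and $J_2$ are bounded as in the first and last inequalities. Moreover, $B_1^*(t,x)\ge0$ and $B_2^*(t,z)\ge0$ by (2) and (3). Using (8), we conclude that
$$B_1(t,x^*)\le(\ell_1e_2+\ell_0I-\mu_1e_1)e_1,\qquad B_2(t,z^*)\le(\ell_2e_1-\mu_2e_2)e_2.$$
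Lemma 3.1, applied to $B_1(t,\cdot)$ and $B_2(t,\cdot)$, now gives
$$e_1\le\sqrt{\frac{\Delta}{\kappa_1}}+\frac{\ell_1e_2+\ell_0I}{\mu_1},\qquad e_2\le\sqrt{\frac{\Theta}{\kappa_2}}+\frac{\ell_2e_1}{\mu_2}.\tag{9}$$
Substituting the second inequality into the first, we find $e_1\le E+\lambda I$ on $[0,T]$. Hence $e_1\le\Lambda_1$ by Gronwall's inequality. Then (9) gives $e_2\le\Lambda_2$, and (8) gives $e_3\le\Lambda_3$. ∎

The theorem of Tam-Chen follows by enlarging the constants. With $\alpha_i=\mu_i-\frac1{2\omega_i}$, their smallness condition reads as follows.

$\underline{\mathfrak h'(0)}$: $\alpha_1>0$, $\alpha_2>0$ and $2\ell_1\ell_2<\alpha_1\alpha_2$.

**Theorem 3.4 (Tam-Chen [2, Theorem 3.5]):** *Assume the hypotheses of Section 2, and let $\omega_1,\omega_2>0$ satisfy $\mathfrak h'(0)$, which implies $\mathfrak h(0)$. Let $(u^*,x^*,z^*)$ solve Problem 1.1, and let $(u,x,z)$ be admissible. Set*
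$$\mathbf C_1=1-\frac{2\ell_1\ell_2}{\alpha_1\alpha_2},\qquad \mathbf C_2=\frac{2\ell_0}{\alpha_1},\qquad \mho(t)=2\sqrt{\frac{\Delta(t)}{\alpha_1}}+\frac{2\ell_1}{\alpha_1}\sqrt{\frac{2\Theta(t)}{\alpha_2}}.$$
*Then, for all $t\in[0,T]$,*
$$\begin{aligned}
\|x(t)-x^*(t)\|&\le\Pi_1(t):=\frac{\mho(t)}{\mathbf C_1}+\frac{\mathbf C_2}{\mathbf C_1^2}\int_0^t\mho(s)\exp\Big\{\frac{\mathbf C_2}{\mathbf C_1}(t-s)\Big\}\,ds,\\
\|z(t)-z^*(t)\|&\le\Pi_2(t):=\sqrt{\frac{2\Theta(t)}{\alpha_2}}+\frac{\ell_2}{\alpha_2}\Pi_1(t),\\
\|u(t)-u^*(t)\|&\le\Pi_3(t):=c_H\int_0^t\Pi_1(s)\,ds,
\end{aligned}$$
*and $\Pi_1,\Pi_2,\Pi_3\in L^\infty_+(0,T)$.*

**Proof:** Proposition 3.2(ii) gives $\Pi_i\in L^\infty_+(0,T)$. We have $\mu_i\ge\alpha_i$, and the choice $r=1$ shows that $\kappa_i\ge\alpha_i$. Hence $\sigma\ge\mathbf C_1>0$, $E\le\mho/(2\mathbf C_1)$ and $\lambda\le\mathbf C_2/\mathbf C_1$. It follows that
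$$\Lambda_1\le\tfrac12\Pi_1,\qquad \Lambda_2\le\tfrac1{\sqrt2}\Pi_2,\qquad \Lambda_3\le\tfrac12\Pi_3,$$
and Theorem 3.3 completes the proof. ∎

**Remark 3.1:** (i) As in [2, Theorem 3.5], the solution is taken as given. We make no existence claim under the reduced hypotheses. Uniqueness follows from Theorem 3.3, since $\Delta=\Theta=0$ along any solution.

(ii) The choice $A=0$, $H=0$ and $a_H=0$ makes $u$ constant. Thus Theorem 3.3 also applies, with $c_H=0$, to the system (2)–(3) with a fixed parameter $u$, which is treated separately in [2, Theorem 3.6].

(iii) The bounds $\Lambda_1$ and $\Lambda_2$ can be attained when $\mu_i\omega_i\le1$ for $i=1,2$. In this range $\kappa_i=\omega_i\mu_i^2/2$. Let all spaces and both sets $P_i$ be $\mathbb R$, and take
$$F=\mu_1x-\ell_1z,\quad G=\mu_2z-\ell_2x,\quad Q(t,v,u)=-v,\quad (\mathcal S_1x)(t)=\ell_0\int_0^tx(s)\,ds,$$
with all other data zero. The solution is zero. For $x(t)=\exp\{\lambda t\}$ and $z=\ell_2x/\mu_2$, we have $F+Q=\sigma\mu_1$ and $G=0$. So $\Delta=\kappa_1\sigma^2$, $\Theta=0$ and $E=1$, which gives $\Lambda_1=x$ and $\Lambda_2=z$.

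## 4. Application to quasistatic contact problems of two elastic bodies

In the contact model of [1] and [2, Section 4], the bodies occupy bounded Lipschitz domains $\mathbb B_1,\mathbb B_2\subset\mathbb R^k$. Body $p$ is clamped on a boundary part $\Sigma_1^p$ of positive measure. On another part $\Sigma_3^p$, its normal displacement $v_\nu$ is limited by a thickness $g_p\ge0$. The abstract form of the model [2, Problem 4.3] is Problem 1.1 with $A=0$, $L_F=L_G=0$, trace operators $\mathbf M$ and $\mathbf N$, and
$$\mathbf X_p=\{\boldsymbol v\in H^1(\mathbb B_p;\mathbb R^k):\boldsymbol v=\boldsymbol 0\text{ on }\Sigma_1^p\},\qquad P_p=\{\boldsymbol v\in\mathbf X_p:v_\nu\le g_p\text{ on }\Sigma_3^p\}.$$

The set $P_p$ is convex, and it is closed because the trace is continuous. It is unbounded, since it contains the subspace $C_c^\infty(\mathbb B_p;\mathbb R^k)$. Thus it satisfies our $\mathfrak h(P)$, although it fails the boundedness assumption of [2, Theorem 3.5].

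Suppose that the constitutive and contact laws satisfy the remaining hypotheses of Section 2, which we do not verify here for particular laws. Condition $\mathfrak h(0)$ becomes
$$\mu_1>0,\qquad\mu_2>0,\qquad m_{J_1}m_{J_2}\|\mathbf M\|^2\|\mathbf N\|^2<\mu_1\mu_2.$$
For any $\omega_1,\omega_2>0$, Theorem 3.3 with $m_H=1$ then bounds the distance from an admissible triple to a solution, in both displacement fields and in the memory variable.
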